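# Support Recovery of Mixtures of Sparse Linear Classifiers under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of sparse linear classifiers, each query is labeled by one of $l$ unknown $k$-sparse vectors in $\mathbb R^n$, chosen uniformly at random. Existing support recovery schemes estimate how many of these vectors label a query negatively. Under Massart noise, where a label is flipped with an unknown, query-dependent probability of at most $\eta$, such counts are unreliable already for $\eta\ge 1/l$.

We show that recovery is nevertheless possible for every $\eta<1/2$. Under the usual separability assumption, $\tilde O(kl^3\log n/(1-2\eta)^2)$ adaptive measurements suffice, with decoding time sublinear in $n$. A bound on the dynamic range of the vectors must be known, but it does not enter the number of measurements.

We also determine, up to a factor $\log\log l$, how much adaptivity this noise requires. Polynomially many measurements suffice with $O(\log l)$ stages, and $\Omega(\log l/\log\log l)$ stages are necessary. In contrast, one stage is enough without noise. Finally, we give a non-adaptive polynomial scheme for well-conditioned mixtures in which separability is replaced by linear independence of every three vectors.

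## 1 Introduction

Mixtures of sparse linear classifiers (MLC) model labels produced by several sparse decision rules, with no record of which rule produced which label. Gandikota, Mazumdar and Pal [GMP20] introduced the problem of recovering the rules from designed queries. Li and Mazumdar [LM26] recently gave support recovery schemes with sublinear decoding time. Up to logarithmic factors, they use $k^3l^5$ measurements in one stage, $k^2l^4$ in two stages, or $kl^4$ in $O(\log\log(kl))$ stages. Their labels are noiseless, and they pose the extension to bounded Massart noise [MN06, ABHZ16] as an open direction.

For a single classifier, Massart noise is removed by repeating each query. For a mixture, the information is carried by the *frequency* of negative labels. One classifier contributes $1/l$ to this frequency, while the noise can move it by about $\eta$. As $\eta$ approaches $1/2$, all that survives is whether the frequency is above, at, or below one half. We show that this majority vote is enough to separate the classifiers.

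### 1.1 Formal problem: Support recovery under Massart noise

Let $\operatorname{sign}(a)=1$ for $a\ge0$ and $\operatorname{sign}(a)=-1$ otherwise. Let $\beta_1,\dots,\beta_l\in\mathbb R^n$, with $l\ge2$, be unknown vectors called *components*. Their supports $S_1,\dots,S_l$ have size at most $k$.

A bound $\eta<1/2$ is known, and a function $\eta(\cdot):\mathbb R^n\to[0,\eta]$ is unknown. On a measurement vector $v$, the oracle draws $i\in[l]$ uniformly and returns $\operatorname{sign}\langle v,\beta_i\rangle$, flipped with probability $\eta(v)$. All draws and flips are independent. The response $y$ therefore satisfies

$$
\mathbb E[y]=(1-2\eta(v))\frac{F(v)}{l},\qquad F(v):=\sum_{i=1}^l\operatorname{sign}\langle v,\beta_i\rangle. \tag{1}
$$

**Problem 1.1.** Recover $S_1,\dots,S_l$ up to a permutation, with probability at least $2/3$ for every noise function.

An *$r$-stage* scheme makes its measurements in $r$ batches, each of which may depend on the earlier responses. Running $O(\log\lambda)$ copies in parallel and taking the most frequent output reduces the failure probability to $1/\lambda$.

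A coordinate is *private* if it lies in exactly one support, and *shared* if it lies in at least two.

**Assumption 1.1** (separability [GMP20, LM26]). Every support contains a private coordinate.

**Assumption 1.2** (dynamic range). A number $\Gamma$ is known such that any two nonzero entries of the same component differ in absolute value by a factor of at most $\Gamma$.

Assumption 1.2 is unnecessary without noise. Under Massart noise it cannot be dropped (Proposition 5.1).

### 1.2 Contributions and techniques

We first give a *fully adaptive scheme* that solves Problem 1.1 under these assumptions with

$$
m=O\!\left(\frac{kl^3\,(\log n+\log^2(kl))\log(kl\log n)}{(1-2\eta)^2}\right)
$$

measurements (Theorem 2.1). For constant $\eta$, this is smaller than the best noiseless bound of [LM26] by a factor of $l$, up to logarithms. The scheme builds a query that is orthogonal to exactly one component and splits the others evenly. Near that query, the remaining component decides the vote.

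We next give a *multi-stage scheme* with $4\log_2 l+O(1)$ stages and polynomially many measurements. A variant uses a fixed number $r\ge7$ of stages and $(kl)^{l^{O(1/r)}}$ measurements, apart from the factors depending on $n$ and $\eta$ (Theorem 3.1).

We then give a *non-adaptive scheme* that recovers the vectors themselves without Assumption 1.1 (Theorem 4.1). It needs every three components to be linearly independent, and its cost is polynomial in their conditioning. Pairwise independence does not suffice.

Finally, we prove a *lower bound*. For every constant $\eta>0$ and suitable $k$ and $\Gamma$, any $r$-stage scheme needs $l^{\Omega(l^{1/r}/r)}/(4r)$ measurements (Theorem 5.1). Hence polynomial schemes need $\Omega(\log l/\log\log l)$ stages, and the exponent $l^{O(1/r)}$ above has the correct form.

**Comparison with earlier work.** The closest results are the noiseless schemes of [GMP20, LM26] and the scheme of [GMP21], which allows flips at one rate common to all queries. Such flips change every frequency by the same affine map, so counting still works. Polyanskii [Pol21] also treats noisy responses and, like [GMP21], removes Assumption 1.1. To our knowledge, no earlier scheme tolerates query-dependent flips at a rate independent of $l$.

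Learning from the vote alone is related to threshold group testing [Dam06], which corresponds to $k=1$. It is also related to learning threshold networks with disjoint supports [HGM94] or few hidden units [Bau91].

We borrow several tools. Geometrically decreasing entries are used under bounded dynamic range in one-bit compressed sensing [MP22]. Hashing followed by bit tests is standard in fast group testing [LCPR19]. Testing all prefixes of a list in parallel comes from [KUW88], and probing a decision boundary from [Bau91]. Our lower bound reveals one layer per stage, in the style of [KUW88, BS18].

**Useful Notations.** A *literal* is a vector $x=\pm e_j$, and $\bar x:=-x$. It *touches* component $i$ if $j\in S_i$, and $C(x)$ is the set of components that it touches. A *list* is a sequence of literals, with repetitions allowed. We write $PQ$ for concatenation and $\bar P$ for $P$ with every literal negated. A *signing* of $P$ is obtained by negating any of its literals. All proofs are in Section 7.

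## 2 MLC with Massart noise: Fully adaptive scheme

We begin with two reductions that all our schemes use. The *vote* at $v$ is the information whether $F(v)$ is negative, zero or positive.

**Lemma 2.1.** A vote can be computed with error probability at most $\delta$ from $\lceil 8l^2(1-2\eta)^{-2}\ln(2/\delta)\rceil$ repetitions of $v$. Consequently, a scheme using at most $M$ votes can be simulated in the same number of stages with $O(Ml^2\log M/(1-2\eta)^2)$ measurements and additional failure probability $1/20$.

The second reduction removes the ambient dimension. Hash $[n]$ into $n_0:=10(kl)^2$ buckets with a pairwise independent function. With probability at least $19/20$, no two elements of $\bigcup_i S_i$ collide. Using vectors that are constant on buckets, we then have an instance in $\mathbb R^{n_0}$ with the same nonzero entries. We work in this instance and call its buckets coordinates.

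A list $P=(x_1,\dots,x_s)$ is measured through the vector

$$
v_P:=\sum_{a=1}^s(2\Gamma+1)^{-a}x_a.
$$

By Assumption 1.2, the first literal touching component $i$ contributes at least twice as much to $\langle v_P,\beta_i\rangle$ as all later ones together. That literal therefore determines the sign of the component.

Let $N^-(P)$ and $N^+(P)$ count the touched components of each sign, and let $U(P)$ be the set of untouched components. Define the *slacks*

$$
d^-(P):=\lceil l/2\rceil-N^-(P),\qquad d^+(P):=\lfloor l/2\rfloor+1-N^+(P).
$$

Appending literals never increases a slack, and

$$
|U(P)|=d^-(P)+d^+(P)-1. \tag{2}
$$

We have $d^-(P)\le0$ exactly when $F(v_P)\le0$, and $d^+(P)\le0$ exactly when $F(-v_P)<0$. Each condition is thus decided by one vote.

Call $P$ *open* if both slacks are positive, and *closed* otherwise. An open list *isolates* $i$ if $U(P)=\{i\}$. In that case both slacks equal $1$.

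**Example 2.1.** Let $\beta_1=(1,1,0,0)$, $\beta_2=(1,0,1,0)$ and $\beta_3=(-1,0,0,1)$. The list $(e_1)$ is closed, while $P=(e_2,-e_3)$ isolates component $3$. Since $d^-(Pe_1)=0$, we learn that the first entry of $\beta_3$ is negative.

**Lemma 2.2.**

1. A list that touches every component is closed.
2. If $P$ is open, $|U(P)|\ge2$, and both $Px$ and $P\bar x$ are closed, then the coordinate of $x$ is shared.
3. If $P$ isolates $i$, then $PY$ is closed exactly when $Y$ touches $i$. The slack that vanishes gives the sign that $Y$ assigns to $i$.
4. Given the hashed supports and an isolating list for each component, one stage of $O(kl\log n)$ votes recovers the original supports.

To find an isolating list, we extend an open list for as long as possible. Choosing the signs one at a time would be too expensive, and the next lemma lets us choose many at once.

**Lemma 2.3.** For a nonempty list $W$ of length $s$, one can use $O(\log(2s))$ votes to find either an open signing of $W$ or a *suspect*. A suspect is a coordinate of $W$ that is shared unless $W$ touches every component.

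The scheme keeps a blacklist $Z$ of coordinates proved to be shared. There are at most $kl$ of them, and they pay for all unsuccessful searches.

**Algorithm 1 (isolating one component).** The input is an open list $L$. Set $P:=L$, and let $X$ list all $e_j$ with $j\notin Z$.

1. By binary search, move the longest prefix of $X$ that keeps $P$ open to the end of $P$. If $X$ is now empty, return $P$. Otherwise let $x$ be its first literal.
2. If $P\bar x$ is closed, *reject* $x$, delete it from $X$, and go to step 1.
3. Apply Lemma 2.3 to $W:=PX$, and return the open signing if one is found. Otherwise, use the lemma in a binary search over the prefixes between $P$ and $W$. This gives consecutive prefixes $W'$ and $W'x'$, an open signing $P'$ of $W'$, and a suspect $j$ for $W'x'$.
4. If both $P'x'$ and $P'\bar x'$ are closed, reject $x'$, set $P:=P'$, let $X$ be the part of $W$ after $x'$, and go to step 1. Otherwise add $j$ and all rejected coordinates to $Z$, and *abort*.

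To obtain a new component, we start Algorithm 1 from an open list that touches the set $K$ of components already recovered. Let $D:=[l]\setminus K$, and let $V$ be the set of coordinates outside the known supports.

For $K\neq\varnothing$, a *cover* is a list with one literal for each $i\in K$. The coordinate of this literal lies in $S_i$, in no other known support, and outside $Z$. The signs are chosen to make exactly

$$
b:=\lceil l/2\rceil-\lfloor |D|/2\rfloor-1
$$

known components negative. Note that $0\le b\le|K|$. A cover may also touch unknown components, and step 2 below deals with this.

**Algorithm 2 (fully adaptive scheme).** Start with $K=Z=\varnothing$ and repeat the following until $|K|=l$. While $K=\varnothing$, skip steps 1 and 2 and let $L$ be the empty list.

1. Take a cover $L$. Draw lists $Q$ containing each coordinate of $V$ once, with uniformly random order and signs, until $d^-(QL)\le0$.
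2. Take a cover $L$ for the current $Z$. Call $a\in\{0,\dots,|K|\}$ *good* if
$$
d^-(L_{\le a}\,Q\,L_{>a})\le0<d^-(L_{\le a}\,\bar Q\,L_{>a}).
$$
If $|K|$ is not good, find by binary search an $a$ such that $a-1$ is good and $a$ is not. Add the $a$-th coordinate of $L$ to $Z$ and repeat this step.
3. Run Algorithm 1 on $L$. If it aborts, return to step 2.
4. Read the support and signs of the isolated component by Lemma 2.2(3) and binary search, and add the component to $K$. Add to $Z$ the rejected coordinates outside its support.

At the end, apply Lemma 2.2(4).

**Theorem 2.1.** Under Assumptions 1.1 and 1.2, for every $\eta<1/2$, Algorithm 2 solves Problem 1.1 with $O(kl(\log n+\log^2(kl)))$ votes, and hence with

$$
m=O\!\left(\frac{kl^3\,(\log n+\log^2(kl))\log(kl\log n)}{(1-2\eta)^2}\right)
$$

measurements. The decoding time is $m\cdot\operatorname{poly}(k,l)$.

For $n\ge kl$ there are at least $\binom n{kl}$ possible outputs, so the number of votes is optimal up to a constant once $\log n\ge\log^2(kl)$. Moreover, if $P$ isolates $i$, the vote at $v_P+\tau w$ for small $\tau>0$ gives $\operatorname{sign}\langle w,\beta_i\rangle$. Any one-bit compressed sensing scheme can therefore be used afterwards to estimate the coefficients.

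## 3 MLC with Massart noise: Multi-stage scheme

Algorithm 2 is highly sequential. We now show that one isolating list can be found in few stages, and that it yields all the others in a constant number of further stages.

A *phase* starts from an open list $P$ and takes two stages. The first tests $Px$ for every literal $x$ and forms the list $X$ of those literals for which $Px$ is open. The second tests $PX_{\le a}$ for every $a$. If $PX$ is open, the phase *stops*. Otherwise it outputs the longest open list $P'=PX_{\le a}$ and the next literal $x$.

**Lemma 3.1.** A phase stops exactly when $P$ is isolating. Otherwise $P'$ and $Px$ are open, and for some $\sigma\in\{-,+\}$,

$$
d^\sigma(P')+d^\sigma(Px)\le d^\sigma(P). \tag{3}
$$

Thus one of the two continuations halves a slack. We need not know which one, because the other cannot increase a slack.

Now suppose that $P$ isolates component $1$. The phase that stopped has revealed $S_1$ and its signs. For lists $Y$ avoiding $S_1$, put

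$$
\Delta(Y):=N^-(YP)-N^-(P).
$$

If the literal $u$ makes component $1$ negative, then $d^-(YP)=1-\Delta(Y)$ and $d^-(YPu)=-\Delta(Y)$. Two votes therefore tell whether $\Delta(Y)$ is negative, zero or positive.

Call a literal $x$ outside $S_1$ a *candidate* if $\Delta(x)\ne0$ and $\Delta(\bar x)=0$. For candidates $x$ and $z$, say that $x$ *blocks* $z$ if $\Delta(\bar xz)=0$.

**Lemma 3.2.** Each private coordinate outside $S_1$ has exactly one candidate literal. A candidate $x$ is private if and only if every candidate blocked by $x$ also blocks $x$. Two private candidates block each other exactly when they belong to the same component.

**Algorithm 3 (multi-stage scheme).** Start from the empty list and run at most $\lceil2\log_2l\rceil+5$ phases, continuing each time from $P'$ or $Px$ according to a fair coin. When a phase stops, perform five more stages.

1. Find all candidates.
2. Test all pairs of candidates, and select a private literal $p_i$ for each $i\ne1$.
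3. For each $i\ne1$ and $j\in S_1$, test the list consisting of the $p_{i'}$ with $i'\notin\{1,i\}$, followed by $e_j$. Sign it so that exactly $\lceil l/2\rceil-1$ components other than $i$ are negative. Keep one open list for each $i$.
4. Recover each hashed support with $O(k\log(kl))$ random group tests, using Lemma 2.2(3).
5. Apply Lemma 2.2(4).

**Theorem 3.1.** Suppose that Assumptions 1.1 and 1.2 hold, and let $\eta<1/2$.

1. Algorithm 3 solves Problem 1.1 in $4\log_2l+O(1)$ stages with
$$
m=O\!\left(\frac{(k^2l^4\log l+kl^3\log n)\log(kl\log n)}{(1-2\eta)^2}\right).
$$
2. For every integer $T\ge1$, Problem 1.1 can be solved in $2T+5$ stages with
$$
m=(kl)^{O(T\,l^{2/T})}\,\frac{\log n\,\log(2+\log n)}{(1-2\eta)^2}.
$$

In both cases the decoding time is $m\cdot\operatorname{poly}(k,l)$.

## 4 MLC with Massart noise: Non-adaptive scheme

In this section we drop Assumption 1.1, so supports may be nested or equal. Let $l\ge3$, and scale the components to unit length. Call the mixture *$\gamma$-regular* if

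- every nonzero entry has absolute value at least $\gamma$, and
- every matrix formed by three components has smallest singular value at least $\gamma$.

Assumptions 1.1 and 1.2 imply regularity with $\gamma=1/(\Gamma\sqrt k)$, because private coordinates give a diagonal submatrix.

The vote detects the hyperplane $\beta_i^\perp$ only where the other components are balanced. By antipodal symmetry, this happens on a polynomial fraction of every hyperplane. Write $F_{-i}(v):=F(v)-\operatorname{sign}\langle v,\beta_i\rangle$.

**Lemma 4.1.** In a $\gamma$-regular mixture, a standard Gaussian vector $g$ in $\beta_i^\perp$ satisfies $|F_{-i}(g)|\le1$ with probability at least $\gamma/(8l^2)$.

Fix an accuracy $0<\epsilon\le\gamma/4$ and a sufficiently small absolute constant $c>0$. Set

$$
\rho:=\frac{c\gamma^4}{l^4\ln l},\qquad
M:=\left\lceil\frac{64l^2\ln(20l)}{\rho\gamma^3}\right\rceil,\qquad
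\zeta:=\frac1{20Ml},\qquad
\xi:=\frac{\epsilon\zeta}4 .
$$

A *direction* is the indicator vector of a bucket, or of those elements of a bucket whose index has a specified binary digit equal to $1$.

**Algorithm 4 (non-adaptive scheme).**

1. Draw $M$ standard Gaussian vectors $g\in\mathbb R^{n_0}$, and view them as vectors constant on buckets. Take the votes at $g+\tau u$ for all directions $u$ and all $\tau\in\xi\mathbb Z\cap[-\rho,\rho]$.
2. Accept $g$ if, in some direction, the votes with $|\tau|\le\rho\gamma/2$ are not all equal.
3. For each accepted $g$, read a support from the directions in which the vote changes. If the vote for a bucket changes between $\hat\tau$ and $\hat\tau+\xi$, give its coordinate the value $\pm1/|\hat\tau|$, positive if the vote increases. Normalize the resulting vector.
4. Group the vectors that are within distance $\gamma/2$ of one another, and output one from each group.

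**Theorem 4.1.** For every $\gamma$-regular mixture and every $\eta<1/2$, with probability at least $2/3$ Algorithm 4 outputs vectors that, after a permutation, satisfy $\operatorname{supp}(\hat\beta_i)=S_i$ and $\|\hat\beta_i-\beta_i\|_2\le\epsilon$. The number of measurements and the decoding time are

$$
\operatorname{poly}(k,l,1/\gamma,1/\epsilon)\,\frac{\log n\,\log(2+\log n)}{(1-2\eta)^2}.
$$

## 5 MLC with Massart noise: Lower bounds

The cost of Theorem 4.1 grows with the dynamic range, whereas the cost of the noiseless non-adaptive schemes does not. We show that this difference is unavoidable, and that the number of stages in Theorem 3.1 is nearly optimal.

The hard mixtures are indexed by the leaves of a tree of odd arity. Each node owns coordinates common to all leaves below it, and nodes closer to the root own far more of them. The highest undiscovered layer then determines almost all signs. Since that layer has an odd number of nodes, its votes cannot cancel, and the noise hides the smaller effect of the deeper layers.

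**Theorem 5.1.** Let $0<\eta<1/2$, let $r\ge1$, and let $t\ge3$ be odd. Set

$$
l=t^r,\qquad k=2l^{3r},\qquad a=\left\lceil\frac{\eta t}{2r}\right\rceil,\qquad \Gamma=2(4kl^{a+1})^r,
$$

and let $n\ge2kl$. Every $r$-stage scheme that solves Problem 1.1 under Assumptions 1.1 and 1.2 uses at least $l^a/(4r)$ measurements. The scheme may be randomized and may use arbitrary real measurement vectors.

**Corollary 5.1.** Fix $0<\eta<1/2$. Any scheme for Problem 1.1 under Assumptions 1.1 and 1.2 that uses $\operatorname{poly}(k,l,n,\log\Gamma)$ measurements needs $\Omega(\log l/\log\log l)$ stages for infinitely many $l$, in the worst case over $k$, $n$ and $\Gamma$.

Our last statement shows that three natural relaxations of our hypotheses make recovery impossible.

**Proposition 5.1.** No scheme with a finite measurement bound recovers the supports in any of the following settings.

1. Assumption 1.1 holds, no bound on the dynamic range is given, $k\ge2$, $n>l\ge3$, and $\eta\ge1/l$.
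2. Assumptions 1.1 and 1.2 hold, $n>l$, the flip probability may also depend on the selected component, and $\eta\ge1/(l+1)$.
3. Assumption 1.2 holds, the components are only required to be pairwise linearly independent, $k\ge2$, $n\ge l=3$, and $\eta\ge1/3$.

## 6 Future work

We have not determined the optimal power of $l$ in the number of measurements. Theorem 2.1 uses a nearly optimal number of votes, but each vote costs about $l^2$ measurements. A factor $\log\log l$ also remains between the two bounds on the number of stages. Corollary 5.1 uses $k$ quasi-polynomial in $l$, and fewer stages may suffice for smaller $k$. Lastly, our adaptive schemes use entries of very different magnitudes, and it would be useful to know how much precision is really required.

## References

[ABHZ16] P. Awasthi, M.-F. Balcan, N. Haghtalab and H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. COLT, 2016.

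[Bau91] E. B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. IEEE Transactions on Neural Networks, 1991.

[BS18] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.

[Dam06] P. Damaschke. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[GMP20] V. Gandikota, A. Mazumdar and S. Pal. Recovery of sparse linear classifiers from mixture of responses. NeurIPS, 2020. arXiv:2010.12087.

[GMP21] V. Gandikota, A. Mazumdar and S. Pal. Support recovery of sparse signals from a mixture of linear measurements. NeurIPS, 2021. arXiv:2106.05951.

[HGM94] T. R. Hancock, M. Golea and M. Marchand. Learning nonoverlapping perceptron networks from examples and membership queries. Machine Learning, 1994.

[KUW88] R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. Journal of Computer and System Sciences, 1988.

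[LCPR19] K. Lee, K. Chandrasekher, R. Pedarsani and K. Ramchandran. SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes. IEEE Transactions on Signal Processing, 2019.

[LM26] X. Li and A. Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176, 2026.

[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[MP22] A. Mazumdar and S. Pal. Support recovery in universal one-bit compressed sensing. ITCS, 2022.

[Pol21] N. Polyanskii. On learning sparse vectors from mixture of responses. NeurIPS, 2021.

## 7 Appendices

In the proofs of Theorems 2.1, 3.1 and 4.1, we assume that the hashing succeeds and analyze exact votes. This costs at most $1/10$ in failure probability. A run that exceeds its stated budget is stopped. Measurement vectors are represented implicitly through the hash function, and decoding time counts arithmetic operations.

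### 7.1 Proof of Lemma 2.1

Put $\theta:=(1-2\eta)/l$. By (1), the mean response is $0$ if $F(v)=0$. Otherwise it has the sign of $F(v)$ and absolute value at least $\theta$. We compare the average of $R$ responses with $\pm\theta/2$. By Hoeffding's inequality, the answer is wrong with probability at most $2e^{-R\theta^2/8}$. For the second claim, take $\delta=1/(20M)$ and apply a union bound. ∎

### 7.2 Proof of Lemma 2.2

Part 1 follows from (2).

For part 2, equation (2) shows that some slack is at least $2$. A coordinate that touches at most one component can be signed so that only this slack can decrease, and by at most $1$. The list then remains open.

Part 3 holds because both slacks equal $1$ and only component $i$ is untouched.

For part 4, a bucket in the hashed support of $i$ contains exactly one element of the original $S_i$. For each binary digit, take the indicator vector of the elements of the bucket having that digit equal to $1$. Append it to the isolating list in place of a literal. By part 3, the result is closed exactly when that digit of the element equals $1$. ∎

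### 7.3 Proof of Lemma 2.3

By (2), a closed list has exactly one nonpositive slack, which we call its type. Let $W^{(a)}$ be $W$ with its first $a$ literals negated. Whenever a tested list is open, we return it.

Test $W^{(0)}=W$ and $W^{(s)}=\bar W$. If they are closed and of the same type, then $N^-(W)\ge l/2$ and $N^+(W)\ge l/2$. So $W$ touches every component, and any of its coordinates is a suspect.

If their types differ, binary search finds either an open list or two consecutive closed lists of different types. In the latter case, name them $W_1$ and $W_2$ so that $d^-(W_1)\le0$ and $d^+(W_2)\le0$, and return the coordinate at which they differ. If this coordinate is not shared, then $d^+(W_1)\le1$, and (2) gives $U(W)=U(W_1)=\varnothing$. ∎

### 7.4 Proof of Theorem 2.1

*Correctness.* We show inductively that $Z$ contains only shared coordinates. This guarantees that covers exist, since a private coordinate of each known component remains available.

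Suppose that $K\ne\varnothing$. By Assumption 1.1, the list $Q$ touches all of $D$ and none of $K$. If it makes $q$ components negative, then for every cover $L$,

$$
N^-(QL)=q+b,\qquad N^-(\bar QL)=|D|-q+b.
$$

So step 1 accepts exactly when $q>|D|/2$, and then $0$ is good for every cover.

If the $a$-th literal of $L$ is private, moving it past $Q$ or $\bar Q$ changes no sign. Hence the coordinate blacklisted in step 2 is shared. When step 2 ends, $|K|$ is good. Since $LQ$ touches every component, (2) gives

$$
d^-(L)\ge d^-(L\bar Q)\ge1,\qquad d^+(L)\ge d^+(LQ)=1-d^-(LQ)\ge1.
$$

Thus $L$ is open. The empty list used when $K=\varnothing$ is open as well.

Now consider a run of Algorithm 1. The list $P$ stays open, and $U(P)\subseteq D$ can only shrink. A coordinate is rejected only when both its literals close the current list. By Lemma 2.2(2), every coordinate rejected while $|U(P)|\ge2$ is shared.

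Suppose that the run aborts. On the last entry to step 3, $Px$ was closed and $P\bar x$ was open. So $x$ touches some but not all of $U(P)$, and $|U(P)|\ge2$. All rejections came earlier, so all rejected coordinates are shared. Also, $W'x'$ has an open signing and hence misses a component, so the suspect $j$ is shared.

Suppose instead that the run returns a list $P$. It contains every coordinate that is neither blacklisted nor rejected. If $|U(P)|\ge2$, no private coordinate was rejected, so $P$ touches every component, a contradiction. Thus $P$ isolates some $i\in D$. A coordinate rejected when the untouched set was $\{i\}$ belongs to $S_i$. Every rejected coordinate outside $S_i$ is therefore shared, which justifies step 4 of Algorithm 2.

*Number of measurements.* Fix $i\in D$ and one of its private coordinates. With probability at least $1/k$, this coordinate is the first in $Q$ to touch $i$. Given this event, the order, and all other signs, at most one of its two signs yields $q=|D|/2$. By the symmetry between $Q$ and $\bar Q$, step 1 accepts with probability at least $1/(4k)$. By Markov's inequality, the total number of draws is at most $80kl$ with probability at least $19/20$.

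Each failed cover and each abort adds a new coordinate to $Z$. Each rejection either adds a new coordinate to $Z$ at the end of that run, or lies in the support recovered by that run. So there are $O(kl)$ such events in total.

Every pass through steps 1–4 of Algorithm 1 ends in a rejection, an abort or a return, and costs $O(\log^2n_0)$ votes. Checking a cover costs $O(\log l)$ votes. Reading the hashed supports costs $O(kl\log n_0)$ votes, and the last step costs $O(kl\log n)$. Lemma 2.1 now gives the bound on $m$.

*Decoding complexity.* Every list has length $O(n_0)$, so each vote requires $\operatorname{poly}(k,l)$ operations besides summing the responses. ∎

### 7.5 Proof of Lemma 3.1

If $P$ isolates $i$, then no literal of $X$ touches $i$, so $PX$ is open. If $|U(P)|\ge2$, then by Lemma 2.2(2) the list $X$ contains a literal on every private coordinate. Thus $PX$ touches every component and is closed.

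In the latter case, $P'$ and $Px$ are open by construction. Choose $\sigma$ with $d^\sigma(P'x)\le0$. The literal $x$ gives sign $\sigma$ to at least $d^\sigma(P')$ components of $U(P')$. Since $U(P')\subseteq U(P)$, it follows that $d^\sigma(Px)\le d^\sigma(P)-d^\sigma(P')$. ∎

### 7.6 Proof of Lemma 3.2

Let $c_i(x)\in\{-1,0,1\}$ be the change in the indicator that component $i$ is negative when $x$ is placed before $P$. Then $\Delta(x)=\sum_{i\in C(x)}c_i(x)$. For candidates $x$ and $z$, since $\Delta(\bar x)=0$,

$$
\Delta(\bar xz)=\sum_{i\in C(z)\setminus C(x)}c_i(z). \tag{4}
$$

Of the two literals on a private coordinate, one agrees with the sign that $P$ gives to its component and the other reverses it. Exactly the second is a candidate. By (4), a private candidate of component $i$ is blocked by $x$ if and only if $i\in C(x)$. This proves the first and last claims.

Let $x$ be a private candidate of component $i$, and suppose that it blocks $z$. By (4), $c_i(z)=\Delta(z)\ne0$. Thus $i\in C(z)$, and $z$ blocks $x$.

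Conversely, suppose that every candidate blocked by $x$ also blocks $x$. For each $i\in C(x)$, take a private candidate of component $i$. It is blocked by $x$, so it blocks $x$, and (4) gives $c_i(x)=\Delta(x)$. Summing over $i$ yields $\Delta(x)=|C(x)|\,\Delta(x)$. As $\Delta(x)\ne0$, we obtain $|C(x)|=1$. ∎

### 7.7 Proof of Theorem 3.1

For an open list, let $\Phi(P):=d^-(P)d^+(P)$. Then $1\le\Phi(P)\le l^2$.

*Part 1: correctness.* By (3) and the monotonicity of the other slack, a phase that does not stop at least halves $\Phi$ in conditional expectation. Set $\Phi$ to zero once a phase stops. After $s$ phases its expectation is at most $l^22^{-s}$. Hence some phase of Algorithm 3 stops with probability at least $31/32$.

Lemma 3.2 justifies the first two finishing stages. The sign of $\Delta(p_i)$ tells which sign $p_i$ gives to component $i$.

In the third stage, we control the signs of all $l-1$ components other than $i$. The tested list isolates $i$ if $j\notin S_i$, and touches every component otherwise. So every open list found is isolating, and a private $j\in S_1$ supplies one.

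In the fourth stage, each test contains each coordinate independently with probability $1/(k+1)$. A coordinate is discarded if it appears in a test that misses the support. For a coordinate outside the support, each test does this with probability at least $1/(e(k+1))$. By a union bound over $ln_0$ pairs, $O(k\log(kl))$ tests per component suffice with probability at least $19/20$. The total failure probability is below $1/3$.

*Part 1: number of measurements.* The phases use $O(n_0\log l)$ votes. There are at most $kl$ candidates, so the finishing stages use $O(k^2l^2+kl\log n)$ votes. Apply Lemma 2.1.

*Part 2.* Put $t:=\lceil l^{2/T}\rceil$. Keep a collection of open lists, initially containing only the empty list. For every $P$ in the collection and every list $Y$ of at most $2t$ literals such that $PY$ is open, run a phase from $PY$. Openness of $PY$ is checked during the first stage of that phase. If any phase stops, perform the five finishing stages from it. Otherwise the outputs $P'$ form the next collection.

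We claim that, if no phase stops, each $P$ has a successor with $\Phi(P')<\Phi(P)/t$. Build $Y$ greedily, adding a literal whenever it keeps $PY$ open and lowers some slack $d^\sigma$ by at least $d^\sigma(P)/t$. Fewer than $2t$ literals are added. For the phase started from the resulting $PY$, inequality (3) and the maximality of $Y$ give

$$
d^\sigma(P')\le d^\sigma(PY)-d^\sigma(PYx)<d^\sigma(P)/t.
$$

This proves the claim.

Since $t^T\ge l^2$, a phase stops within $T$ repetitions. Each collection has at most $(2n_0+1)^{2tT}$ members, so the number of votes is $(kl)^{O(tT)}+O(kl\log n)$. Apply Lemma 2.1.

*Decoding complexity.* In part 2 we have $t\ge2$, so at most $O(\log l)$ repetitions occur. In both parts, all lists therefore have length $\operatorname{poly}(k,l)$, which bounds the work per vote. ∎

### 7.8 Proof of Lemma 4.1

Let $g$ and $g'$ be independent standard Gaussian vectors in $\beta_i^\perp$. For every $\theta$, the vector $g_\theta:=g\cos\theta+g'\sin\theta$ has the same distribution as $g$.

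For $j\ne i$, let $b_j$ be the normalized projection of $\beta_j$ onto $\beta_i^\perp$, and put $w_j:=(\langle g,b_j\rangle,\langle g',b_j\rangle)$. Component $j$ changes sign at the two angles $\theta$ perpendicular to $w_j$.

Fix distinct $j,j'\ne i$, and let $\alpha$ be the angle between $b_j$ and $b_{j'}$. The distance from $\beta_{j'}$ to the span of $\beta_i$ and $\beta_j$ is at least $\gamma$, so $\sin\alpha\ge\gamma$. Write $w_{j'}=w_j\cos\alpha+z\sin\alpha$, where $z$ is an independent standard Gaussian vector in the plane.

The coordinates of $w_{j'}$ along and perpendicular to $w_j$ are $A$ and $z_\perp\sin\alpha$. Here $z_\perp$ is standard normal and independent of $A$, and $\mathbb E|A|\le\mathbb E\|w_{j'}\|=\sqrt{\pi/2}$. For $s>0$, it follows that

$$
\Pr\big[|\tan\angle(w_j,w_{j'})|\le s\big]\le\sqrt{2/\pi}\;\frac{s\,\mathbb E|A|}{\gamma}\le\frac s\gamma .
$$

Take $s=\gamma/l^2$. With probability at least $1/2$, all angles at which a sign changes are then at least $\arctan s\ge\pi s/4$ apart.

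On this event, $F_{-i}(g_\theta)$ moves in steps of $2$, and away from these angles it is negated by $\theta\mapsto\theta+\pi$. It therefore lies in $\{-1,0,1\}$ on two antipodal arcs, which make up at least a fraction $s/4$ of the circle. Averaging over $\theta$ gives probability at least $s/8$. ∎

### 7.9 Proof of Theorem 4.1

*Good events.* Successful hashing preserves all inner products between components, and hence regularity. We claim that each of the following events has probability at least $19/20$.

- **(E1)** For each base point $g$, at most one $i$ has $|\langle g,\beta_i\rangle|\le\rho$.
- **(E2)** For all $g$ and $i$, we have $|\langle g,\beta_i\rangle|\ge\zeta$.
- **(E3)** For each $i$, some $g$ has $|\langle g,\beta_i\rangle|\le\rho\gamma^2/4$ and $|F_{-i}(g^\perp)|\le1$, where $g^\perp$ is the projection of $g$ onto $\beta_i^\perp$.

The inner products of $g$ with two components have joint density at most $1/(2\pi\gamma)$. So (E1) fails with probability at most $Ml^2\rho^2/\gamma=O(c)$. Event (E2) fails with probability at most $Ml\zeta=1/20$. The two conditions in (E3) are independent, and by Lemma 4.1 a given $g$ meets both with probability at least $(\rho\gamma^2/8)\cdot\gamma/(8l^2)$. The choice of $M$ and a union bound over $i$ finish the claim.

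*Correctness.* Assume all three events. For a direction $u$, each $\langle u,\beta_i\rangle$ is either zero or has absolute value in $[\gamma,1]$.

By (E1), at most one component $i$ changes sign among the points $g+\tau u$ with $|\tau|\le\rho$. Its change affects the vote exactly when $|F_{-i}(g)|\le1$. Writing $z:=\langle g,\beta_i\rangle$, the change in direction $u$ occurs at

$$
\tau_u=-z/\langle u,\beta_i\rangle .
$$

If $g$ is accepted, then $|F_{-i}(g)|\le1$ and $|z|\le\rho\gamma/2$. Hence $|\tau_u|\le\rho/2$ whenever $\langle u,\beta_i\rangle\ne0$. The vote changes in exactly these directions, which identifies the buckets of $S_i$ and the binary digits of its elements.

By (E2), $|\tau_u|\ge\zeta$, so the grid locates $\tau_u$ with relative error at most $\epsilon/4$. Each entry computed in step 3 therefore equals the corresponding entry of $\beta_i/|z|$ up to relative error $\epsilon/3$. After normalization, the Euclidean error is at most $\epsilon$.

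Next, take the point $g$ supplied by (E3) for component $i$. By (E1), the other components have the same signs at $g$ and $g^\perp$. Also, $|\tau_u|\le\rho\gamma/4$ for each bucket $u$ of $S_i$, and $\xi\le\rho\gamma/4$. So $g$ is accepted, and every component is found.

Distinct components are at distance at least $\sqrt2\gamma$, and $\epsilon\le\gamma/4$. Thus step 4 groups the estimates correctly. The total failure probability is at most $1/4$.

*Number of measurements and decoding complexity.* There are $O(Mn_0(\rho/\xi)\log n)$ votes. Apply Lemma 2.1. Decoding consists of one scan of the responses and $O(M^2)$ comparisons of $k$-sparse vectors. ∎

### 7.10 Proof of Theorem 5.1

*The mixture.* Take the complete $t$-ary tree of depth $r$, and identify its leaves with the components. Put $\xi:=1/(4kl^{a+1})$. Each node at depth $q$ has $l^{3(r-q)}$ *slots*.

Place all slots at distinct, uniformly random coordinates of $[n]$. Independently, give each slot at depth $q$ a coefficient uniform in $[\xi^q,2\xi^q]$. *Layer $q$* consists of the positions and coefficients of the slots at depth $q$.

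The vector of a leaf has these coefficients on the slots along its path from the root, and is zero elsewhere. It is $k$-sparse, its dynamic range is at most $\Gamma$, and the slot of the leaf itself is private.

*The noise.* For a measurement $v$ and a node $u$, let $z_u$ be the contribution of the slots of $u$ to the inner product with $v$. Let $Z_u$ be the sum of these contributions along the path from the root to $u$. Define

$$
F_q(v):=t^{r-q}\sum_{u\text{ at depth }q}\operatorname{sign}(Z_u).
$$

Then $F_q$ depends only on layers $0,\dots,q$, and $F_r=F$. Since $t^q$ is odd, $|F_q(v)|\ge t^{r-q}$.

Call $q\in\{0,\dots,r-1\}$ *quiet* for $v$ if

$$
|F_{q+1}(v)-F_q(v)|\le(\eta/r)\,|F_q(v)|.
$$

Let $h(v)$ be the least $h\in\{0,\dots,r\}$ such that every $q$ with $h\le q<r$ is quiet. Then $F(v)/F_{h(v)}(v)\in[1-\eta,e^\eta]$, and hence

$$
1-2\eta\le\frac{(1-\eta)F_{h(v)}(v)}{F(v)}\le1 .
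$$

By (1), there is an admissible noise function, fixed before the scheme starts, for which the mean response is $(1-\eta)F_{h(v)}(v)/l$.

*An ideal oracle.* In stage $s\in[r]$, let the ideal oracle use the same formula with $h(v)$ replaced by the least $h\le s-1$ such that every $q$ with $h\le q<s-1$ is quiet. Its responses in stage $s$ depend only on layers $0,\dots,s-1$. They have the correct distribution whenever all $q\ge s-1$ are quiet.

Run the scheme on the ideal oracle. Condition on layers $0,\dots,s-2$, on the randomness of the scheme, and on all responses before stage $s$. The measurements of stage $s$ are now fixed. The remaining slots are still placed uniformly among the unused coordinates, with independent coefficients. We claim that, for each such measurement $v$,

$$
\Pr[\text{some }q\ge s-1\text{ is not quiet}]\le(r+1)\,l^{-a}. \tag{5}
$$

Order the coordinates by decreasing $|v_j|$, breaking ties by index. This induces a uniformly random order on the remaining slots. Fix $q\ge s-1$, and call a node at depth $q+1$ *early* if one of its slots precedes all slots of its parent.

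A parent has $l^3$ times as many slots as each child. So $b$ specified siblings are all early with probability

$$
\prod_{j=1}^b\frac{j}{j+l^3}\le(t/l^3)^b .
$$

The events for different parents involve disjoint sets of slots and are independent. There are at most $l$ nodes at depth $q+1$. The probability that at least $a$ of them are early is therefore at most $l^a(t/l^3)^a\le l^{-a}$.

Next, let $u$ be a node at depth $q$, and let $M_u$ be the largest $|v_j|$ over its slots. A child $w$ that is not early satisfies $|z_w|\le2k\xi^{q+1}M_u$. If $M_u=0$, this gives $Z_w=Z_u$. Otherwise, condition on all positions and on all coefficients except that of a slot attaining $M_u$. Then $Z_u$ is uniform on an interval of length $\xi^qM_u$, so

$$
\Pr\big[|Z_u|\le2k\xi^{q+1}M_u\big]\le4k\xi .
$$

There are at most $l$ internal nodes. Hence, except with probability $4kl\xi=l^{-a}$, every non-early node at depth at least $s$ has the sign of its parent.

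Outside these at most $r+1$ bad events, every $q\ge s-1$ satisfies

$$
|F_{q+1}-F_q|\le2(a-1)\,t^{r-q-1}\le(\eta/r)\,t^{r-q}\le(\eta/r)\,|F_q| .
$$

This proves (5).

*Conclusion.* By (5), the real and ideal runs of a scheme with $m$ measurements can be coupled to agree except with probability $m(r+1)l^{-a}$.

Given layers $0,\dots,r-1$, the ideal run is independent of layer $r$. The positions of layer $r$ form a uniformly random $l$-subset of at least $2l$ coordinates. The ideal run therefore outputs the correct supports with probability at most $1/\binom{2l}{l}\le1/20$. Success with probability $2/3$ requires $m(r+1)l^{-a}\ge1/2$, and so $m\ge l^a/(4r)$. ∎

### 7.11 Proof of Corollary 5.1

Apply Theorem 5.1 with $r$ odd, $t=r^3$ and $n=2kl$. Then $r=\Theta(\log l/\log\log l)$, $n=4l^{3r+1}$ and $\log\Gamma=O(r^3\log l)$. Any fixed polynomial in $k,l,n,\log\Gamma$ is $l^{O(r)}$, whereas an $r$-stage scheme needs at least $l^{\eta r^2/2}/(4r)$ measurements. For large $r$, a polynomial scheme must therefore use more than $r$ stages. ∎

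### 7.12 Proof of Proposition 5.1

*Part 1.* Consider the mixture $\{e_{l+1}+\epsilon e_i:i\in[l]\}$, and the mixture obtained by replacing its last vector with $e_l$. Both satisfy Assumption 1.1, and their supports differ.

Define an ideal oracle whose mean is $\frac1l\sum_{i\le l}\operatorname{sign}(v_i)$ if $v_{l+1}=0$, and $\frac{l-2}{l}\operatorname{sign}(v_{l+1})$ otherwise. Using flip probabilities $0$ and $1/l$, both mixtures imitate it on every $v$ with $v_{l+1}=0$ or $\epsilon\|v\|_\infty<|v_{l+1}|$.

A scheme run on the ideal oracle makes finitely many measurements. For small enough $\epsilon$, they all meet this condition with probability at least $9/10$. Its success probabilities on the two mixtures then sum to at most $6/5<4/3$.

*Part 2.* Take $\{e_1,\dots,e_l\}$ and $\{e_1,\dots,e_{l-1},e_{l+1}\}$. At any $v$, their numbers of negative components are equal, or are $b$ and $b+1$. Use no noise if they are equal.

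Otherwise, with probability $1/(l+1)$, flip the positive labels in the mixture with count $b$ and the negative labels in the other. Both mixtures then return $-1$ with probability $(b+1)/(l+1)$.

*Part 3.* For the mixture $\{e_1,\ e_1+e_j,\ e_1-e_j\}$ with $j\ne1$, the value $F(v)$ is $\operatorname{sign}(v_1)$ or $3\operatorname{sign}(v_1)$. Flip with probability $1/3$ in the second case and never in the first. The mean response is then $\operatorname{sign}(v_1)/3$ for every $v$, regardless of $j$. ∎
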